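\documentclass[twocolumn,amsmath,amssymb]{revtex4-1}

\newcommand{\mo}{m_{\mathrm{o}}}
\newcommand{\mf}{m_{\mathrm{f}}}
\newcommand{\Tor}{\mathbb{T}^{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Lf}{\mathfrak{L}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Optimal protocols and optimal transport with potentials of finite depth}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The least entropy produced in driving an overdamped system between two
states is given by optimal transport, provided that the control
potential may be arbitrarily deep. We solve the problem for a control of
depth at most $M$ in thermal units, but of arbitrary shape and speed,
added to any smooth landscape on a periodic domain of any dimension. For
smooth positive end states the infimum is exactly the value of a convex
transport problem for two fluids, and it is approached by fine
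travelling gratings. The problem reduces to that of Monge for deep
potentials and to that of Schr\"odinger for shallow ones. In the fast
limit the unconstrained cost is multiplied by $\coth^{2}(M/2)$. We
deduce that the supremum of the efficiency of an isothermal overdamped
Brownian motor with modulation depth $M$ is $\tanh^{2}(M/4)$, in every
smooth periodic landscape and at every nonzero load. For a
one-dimensional double-well memory with a high barrier, written in a
time which is a fractional power of its lifetime, the least dissipation
grows as the logarithm of the ratio of the two times, with an explicit
coefficient.
\end{abstract}

\maketitle

The second law of thermodynamics has a sharp finite-time form for small
systems in a viscous environment. Following the study of harmonic traps
by Schmiedl and Seifert~\cite{SS07}, Aurell, Mej\'ia-Monasterio and
Muratore-Ginanneschi found that protocols of least heat or work are
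generated by Burgers equation~\cite{AMM11}. The entropy produced in a
transition of duration $T$ therefore obeys
\begin{equation}\label{W2}
\Sigma\geq W_{2}^{2}/T\ ,
\end{equation}
where $W_{2}$ is the quadratic transport distance between the initial
and final states~\cite{AGMMM12}. Here and below the thermal energy and
the mobility are set to one. This bound is the basis of the finite-time
Landauer principle~\cite{AGMMM12,PEB20}.

To reach (\ref{W2}) the controller must cancel the energy landscape of
the system, and then add a potential which diverges as $1/T$. An optical
trap, a gate voltage or a chemical fuel supplies only a finite energy.
Restricted control has been studied for harmonic traps of bounded
stiffness~\cite{PGTP19}, for bounded actuator speed~\cite{MS26}, for
protocols with symmetries~\cite{KW21}, in the limit of fast
erasure~\cite{Cai26}, and numerically for finitely many
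parameters~\cite{ZD22}; see also the review~\cite{BS23}. To our
knowledge no exact replacement of (\ref{W2}) is known under a bound on
the control energy. The same gap exists for Brownian motors. Slowly
modulated ratchets can be efficient~\cite{Par98,PBCB98}, and efficiency
is bounded in terms of the measured velocity and
diffusivity~\cite{PBS16}, but these results do not give the best
efficiency that a modulation of given depth allows.

In this Letter we show that, on a periodic domain, minimizing
dissipation at finite depth is again a convex transport problem. The
density splits into two fluids, which occupy the troughs and the crests
of a fine grating, and Burgers equation becomes a pair of inequalities.
From this reduction we obtain the cost of fast and of weak driving, the
optimal efficiency of overdamped isothermal motors, and the cost of
writing a stable bit. Only the depth of the control is restricted. The
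lower bounds thus survive any further restriction, while the protocols
which approach them use arbitrarily fine resolution in space and time.

%%%%% -----------------------------------------------------------------
{\it Stochastic thermodynamics at finite depth:}
On a flat torus $\Tor$, $d\geq1$, consider the Langevin equation
\begin{equation}\label{sde}
\dot\xi_{t}=-\nabla V(\xi_{t})-\nabla U(\xi_{t},t)-F+\sqrt2\,\dot w_{t}\ .
\end{equation}
The landscape $V$ is smooth and fixed. The constant load $F$ is zero
except where stated. A \emph{protocol of depth $M>0$} is a smooth
function $U$ on $\Omega=\Tor\times[0,T]$ with
\begin{equation}
0\leq U\leq M\ .
\end{equation}
With the notation $Df=\nabla f+f\,(\nabla V+F)$, the density $m$ and the
current $j$ obey
\begin{equation}\label{FP}
\partial_{t}m+\nabla\cdot j=0\ ,\qquad j=-Dm-m\nabla U\ .
\end{equation}
The entropy production is $\Sigma[U]=\int_{\Omega}|j|^{2}/m$. We fix
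smooth positive probability densities $\mo,\mf$ and ask for
\begin{equation}
\Sigma_{M}=\inf\{\Sigma[U]:\ m(\cdot,0)=\mo,\ m(\cdot,T)=\mf\}
\end{equation}
over protocols of depth $M$. The mean heat released is
$\Sigma[U]-\Delta S$, with $S=-\int m\ln m$. If the potential jumps from
and to prescribed values at the two ends, as in~\cite{AMM11}, the mean
work differs from the heat by a fixed energy. Hence $\Sigma_{M}$ also
determines the least heat and work.

We abbreviate
\begin{equation*}
r=e^{M},\qquad s=\sinh(M/2),\qquad c=\cosh(M/2)\ ,
\end{equation*}
and write $D^{\dagger}\Lambda=\nabla\cdot\Lambda-\Lambda\cdot\nabla V$.
The generator of the uncontrolled dynamics is $\Lf=D^{\dagger}\nabla$.

%%%%% -----------------------------------------------------------------
{\it Two-fluid transport and Burgers inequalities:}
Introduce the activity $a=e^{U}m$ and its current $k=e^{U}j$. In terms
of $z=(m,j,a,k)$, equations (\ref{FP}) become linear:
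\begin{equation}\label{flow}
\partial_{t}m+\nabla\cdot j=0\ ,\qquad k=-Da\ .
\end{equation}
The bound on the depth reads $m\leq a\leq rm$. The only nonlinear
condition left is that the \emph{defect}
\begin{equation}
E(z)=j-mk/a
\end{equation}
vanish. We drop this condition and modify the cost. With $R_{-}=1$ and
$R_{+}=r$, define two fluids $(m_{\pm},j_{\pm})$ by
\begin{equation}\label{split}
z=\sum_{\pm}\,(m_{\pm},\,j_{\pm},\,R_{\pm}m_{\pm},\,R_{\pm}j_{\pm})\ ,
\end{equation}
and let $L$ be the sum of their dissipations:
\begin{align}
L(z)&=\frac{|j_{-}|^{2}}{m_{-}}+\frac{|j_{+}|^{2}}{m_{+}}\nonumber\\
&=\frac{1}{r-1}\left[\frac{|rj-k|^{2}}{rm-a}
+\frac{|k-j|^{2}}{a-m}\right].\label{L}
\end{align}
As usual $0/0=0$, and $L=\infty$ if $m_{\pm}<0$ or if
$m_{\pm}=0\neq j_{\pm}$. The function $L$ is convex and homogeneous of
degree one, and therefore subadditive.

We call a \emph{flow} any quadruple $z$ of finite measures on $\Omega$
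which solves (\ref{flow}) weakly with end states $\mo,\mf$. Its action
is $\A(z)=\int_{\Omega}L(z)$, computed from the densities with respect
to any dominating measure. A flow is \emph{regular} if it is smooth and
$m<a<rm$. Regular flows always exist: interpolate $m$ linearly and take
$j=\nabla\Delta^{-1}(\mo-\mf)/T$ and $a=\sqrt r\,m$. Our first main
result is that replacing protocols by flows is exact.

\begin{theorem}\label{main}
For all $M,T>0$, any smooth $V$ and any smooth positive $\mo,\mf$ on
$\Tor$, some protocol of depth $M$ carries $\mo$ exactly to $\mf$, and
\begin{align}
\Sigma_{M}&=\min_{\text{flows}}\A(z)\label{primal}\\
&=\sup_{\psi,\Lambda}\
2\int_{\Tor}[\psi(\cdot,T)\,\mf-\psi(\cdot,0)\,\mo]\ .\label{dual}
\end{align}
The supremum is over smooth functions $\psi$ and vector fields $\Lambda$
on $\Omega$ such that, for both $R=1$ and $R=e^{M}$,
\begin{equation}\label{HJ}
\partial_{t}\psi+\tfrac12|\nabla\psi+R\Lambda|^{2}
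\leq R\,D^{\dagger}\Lambda\ .
\end{equation}
\end{theorem}

For $\Lambda=0$, equality in (\ref{HJ}) is the Burgers equation
of~\cite{AMM11}. The field $\Lambda$ carries the effect of the finite
depth.

The proof occupies the rest of this section and the next two. A protocol
defines a flow in which both fluids have the velocity $j/m$, so that
$L=|j|^{2}/m$. Hence $\inf\A\leq\Sigma_{M}$.

To identify $\inf\A$ with (\ref{dual}) we use the Fenchel--Rockafellar
theorem \cite[Thm.~1.9]{Vil03}: if $\Theta,\Xi$ are convex on a normed
space and $\Theta$ is continuous at a point where both are finite, then
$\inf(\Theta+\Xi)=\max_{y}[-\Theta^{*}(y)-\Xi^{*}(-y)]$. Take the
continuous fields $(A_{\pm},w_{\pm})$ on $\Omega$, paired with measures
$y=(m_{\pm},j_{\pm})$ through
$\sum_{\pm}\int(A_{\pm}m_{\pm}+2w_{\pm}\cdot j_{\pm})$. Let $\Theta=0$
if $A_{\pm}+|w_{\pm}|^{2}\leq0$ everywhere, and $\Theta=\infty$
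otherwise. Then $\Theta^{*}=\A$ \cite[Prop.~5.18]{San15}. On fields of
the form
\begin{equation*}
A_{\pm}=2\partial_{t}\psi-2R_{\pm}D^{\dagger}\Lambda\ ,\qquad
w_{\pm}=\nabla\psi+R_{\pm}\Lambda\ ,
\end{equation*}
let $\Xi$ be minus the functional in (\ref{dual}), and let $\Xi=\infty$
elsewhere. This is well defined, since the fields determine $\psi$ up to
a constant. The transform $\Xi^{*}(-y)$ is zero if (\ref{split}) is a
flow, and infinite if it is not. The continuity hypothesis holds at
$\psi=-t$, $\Lambda=0$. Thus $\A$ attains its minimum, which equals
(\ref{dual}). It remains to prove that $\Sigma_{M}\leq\min\A$.

%%%%% -----------------------------------------------------------------
{\it Travelling gratings:}
A moving periodic potential drags a Brownian
particle~\cite{Par98,Rei02}. We use this effect locally, on a vanishing
length scale. The construction borrows the laminates of homogenization
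theory~\cite{MT97,Lur07} and the localized plane waves of convex
integration~\cite{DS09}.

\begin{lemma}\label{grating}
Let $F$ be arbitrary and let $z$ be a regular flow. There are protocols
of depth $M$ with exactly the same end states, for which $\Sigma[U]$ and
the integrated current are arbitrarily close to $\A(z)$ and
$\int_{\Omega}j$. If $z$ is smooth and $T$-periodic in time, so are the
protocols and their densities.
\end{lemma}

We first remove the defect at the times $t_{i}=0,T$. Let $\theta$ be
smooth and supported in $(-1,1)$, with $\theta(0)=0$ and $\theta'(0)=1$,
and let $E_{i}=E(z)(\cdot,t_{i})$. Add
\begin{equation*}
\tau\,\theta\Big(\frac{t-t_{i}}{\tau}\Big)\nabla\cdot E_{i}
\ \text{ to }m\ ,\qquad
-\theta'\Big(\frac{t-t_{i}}{\tau}\Big)E_{i}\ \text{ to }j\ .
\end{equation*}
For small $\tau$ this preserves (\ref{flow}), the end states, regularity
and periodicity. It changes $\A$ and $\int j$ by $O(\tau)$. We may
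therefore assume that $E(z)=0$ at $t=0,T$.

Next, for the rest of this proof, move $R_{\pm}$ slightly inwards, so
that $1<R_{-}<a/m<R_{+}<r$ on $\Omega$. The fluids defined by
(\ref{split}) and the action $\int\sum_{\pm}|j_{\pm}|^{2}/m_{\pm}$
change as little as we please. At each point put
\begin{equation*}
\lambda_{\pm}=\frac{R_{\pm}m_{\pm}}{a}\ ,\quad
z_{\pm}=\frac{(m_{\pm},j_{\pm},R_{\pm}m_{\pm},R_{\pm}j_{\pm})}
{\lambda_{\pm}}\ .
\end{equation*}
Then $\lambda_{-}+\lambda_{+}=1$ and
$z=\lambda_{-}z_{-}+\lambda_{+}z_{+}$. With $e(z)=|j|^{2}/m$,
\begin{equation}\label{pure}
E(z_{\pm})=0\ ,\qquad
\sum_{\pm}\lambda_{\pm}e(z_{\pm})
=\sum_{\pm}\frac{|j_{\pm}|^{2}}{m_{\pm}}\ .
\end{equation}
The two states have the same activity $a$ but different densities. We
can thus write
\begin{equation*}
z_{+}-z_{-}=(\mu,\iota,0,bn)\ ,\qquad \mu\neq0,\quad |n|=1\ ,
\end{equation*}
with a scalar $b$. The segments $[z_{-},z_{+}]$ fill a compact subset of
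$\{m<a<rm\}$. We fix a compact neighbourhood $\mathcal K$ of it in the
same open set. On $\mathcal K$ the functions $E$ and $e$ are Lipschitz.

Let $\gamma>0$ be small; constants $C$ will not depend on $\gamma$, nor
on $\eps$ below. Choose $t_{*}\leq\gamma$ such that $|E(z)|\leq\gamma$
for $t\notin[t_{*},T-t_{*}]$. Cut $\Tor$ into boxes of volume at most
$\gamma$. For each box choose a finite increasing sequence of times,
starting in $(0,t_{*})$ and ending in $(T-t_{*},T)$, \emph{with no time
shared by two boxes}. A cell is the product of a box and an interval
between two of its consecutive times. We make the cells so small that
$z$ varies by at most $\gamma$ in each. Give each cell a smooth cutoff
$0\leq\zeta\leq1$, supported in its interior and equal to one on a
slightly smaller cell, its core. Since the times are staggered, the
cores can be chosen so that \emph{at every instant} the points which lie
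in a cell but not in a core have volume at most $2\gamma$.

In each cell freeze $\lambda_{\pm}$, $z_{\pm}$, $b$ and $n$ at one
point. Take the $1$-periodic step function equal to $\lambda_{-}$ on an
interval of length $\lambda_{+}$ and to $-\lambda_{+}$ on the rest of
the period. Mollify it, changing it only on a fraction $\gamma$ of the
period. The result $h$ has mean zero, and hence a periodic primitive
$H$. Set
\begin{equation*}
\Phi=\eps\,\zeta\,H\Big(\frac{n\cdot x-\omega t}{\eps}\Big)\ ,\qquad
\omega=\frac{\iota\cdot n}{\mu}\ ,
\end{equation*}
and define in the cell
\begin{align*}
\tilde m&=m+\mu\,n\cdot\nabla\Phi\ ,\\
\tilde\jmath&=j-\mu\,n\,\partial_{t}\Phi+(n\cdot\nabla\Phi)\,\iota
-(\iota\cdot\nabla\Phi)\,n\ ,\\
\tilde a&=a-b\,\Phi\ ,\qquad \tilde k=k+b\,D\Phi\ .
\end{align*}
Outside the cells let $\tilde z=z$. Then $\tilde z$ is smooth, solves
(\ref{flow}) exactly and has the same end states. Moreover
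$\int\tilde\jmath=\int j$, and as $\eps\to0$, uniformly in each cell,
\begin{equation*}
\tilde z=z+\zeta h\,(z_{+}-z_{-})+o(1)\ .
\end{equation*}
So for small $\eps$ the value of $\tilde z$ is within $2\gamma$ of the
frozen segment, and lies in $\mathcal K$. In a core it is within
$2\gamma$ of $z_{\pm}$ on volume fractions $\lambda_{\pm}+O(\gamma)$, at
every instant. The complement of the cores in $\Omega$ has measure
$O(\gamma)$. With $p=d+1$, (\ref{pure}) now gives
\begin{equation}\label{almost}
\begin{gathered}
\sup_{t}\|E(\tilde z)\|_{L^{p}(\Tor)}\leq C\gamma^{1/p}\ ,\\
\Big|\int_{\Omega}e(\tilde z)
-\int_{\Omega}\sum_{\pm}\frac{|j_{\pm}|^{2}}{m_{\pm}}\Big|
\leq C\gamma\ .
\end{gathered}
\end{equation}

Finally we remove the remaining defect. At each time solve
\begin{equation*}
\nabla\cdot(\tilde m\nabla\chi)=-\nabla\cdot E(\tilde z)\ ,\qquad
\int_{\Tor}\chi=0\ .
\end{equation*}
The solution is smooth in $(x,t)$. The energy estimate and the De
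Giorgi--Moser bound for $p>d$ \cite[Thm.~8.17]{GT01} yield
\begin{equation*}
\|\nabla\chi\|_{L^{2}}+\|\chi\|_{L^{\infty}}
\leq C\|E(\tilde z)\|_{L^{p}}\ .
\end{equation*}
Here $C$ depends on $\tilde m$ only through its upper and lower bounds,
and not on its oscillations. For small $\gamma$ the potential
\begin{equation}
U=\ln(\tilde a/\tilde m)+\chi
\end{equation}
therefore takes values in $(0,M)$. Its current
\begin{equation*}
-D\tilde m-\tilde m\nabla U
=\tilde\jmath-E(\tilde z)-\tilde m\nabla\chi
\end{equation*}
has the same divergence as $\tilde\jmath$, so $\tilde m$ solves
(\ref{FP}). This current is within $C\gamma^{1/p}$ of $\tilde\jmath$ in
$L^{2}$. All the steps preserve periodicity, and Lemma~\ref{grating}
follows from (\ref{almost}).

The construction gives the dual fields a meaning. Suppose that
(\ref{primal}) is attained by a regular flow and (\ref{dual}) by a
smooth pair. Then $j_{\pm}=m_{\pm}(\nabla\psi+R_{\pm}\Lambda)$, so that
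$\iota=\mu\nabla\psi$ and $bn\propto\Lambda$. The grating is normal to
$\Lambda$ and moves with the velocity $\nabla\psi$.

%%%%% -----------------------------------------------------------------
{\it Smoothing of flows:}
To finish the proof of Theorem~\ref{main} we show that, for any flow $z$
of finite action, there are regular flows of action at most
$\A(z)+o(1)$. Convolution alone is not enough, because it does not
commute with $D$.

The time marginal of $m$ is Lebesgue measure, and $j,a,k$ are absolutely
continuous with respect to $m$. By (\ref{flow}), $\nabla a(\cdot,t)$ is
a finite measure for almost every $t$. Hence $a$, and with it $z$, is an
integrable function. Extend $z$ to $t<0$ as
$(\mo,0,\sqrt r\,\mo,-\sqrt r\,D\mo)$, and likewise to $t>T$. Equations
(\ref{flow}) then hold for all times.

Let $\varrho_{\eps}=\eps^{-d}\varrho(\cdot/\eps)$, where $\varrho$ is an
even probability density which is the square of a smooth compactly
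supported function. We claim that
\begin{equation}\label{fisher}
I_{\eps}=1+\int_{-1}^{T+1}\!\!\int_{\Tor}
\frac{|\nabla\varrho_{\eps}*m|^{2}}{1+\varrho_{\eps}*m}
=o(\eps^{-2})\ .
\end{equation}
To see this, split $m=\min(m,N)+(m-N)_{+}$. The first part is in
$L^{2}$, so its convolution with $\eps\nabla\varrho_{\eps}$ tends to
zero in $L^{2}$. By the Cauchy--Schwarz inequality the second part
contributes at most $C\eps^{-2}\int(m-N)_{+}$. Letting $N\to\infty$
after $\eps\to0$ proves (\ref{fisher}). Put
$\delta=\eps/\sqrt{I_{\eps}}$, so that
$\delta I_{\eps}=\eps^{2}/\delta\to0$.

Let $z_{\eps}$ be $z$ convolved with $\varrho_{\eps}$ in space, and with
a mollifier in time. We take the width of the latter below $\eps$, and
so small that $m_{\eps}(\cdot,0)$ and $m_{\eps}(\cdot,T)$ are within
$C\eps^{2}$ of $\mo$ and $\mf$ in $C^{1}$. By Jensen's inequality
$\int_{\Omega}L(z_{\eps})\leq\A(z)+C\eps$. The continuity equation still
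holds, and the commutator $G=k_{\eps}+Da_{\eps}$ obeys
$|G|\leq C\eps\,m_{\eps}$.

Let $m^{\circ}$ be the linear interpolation between the probability
densities
\begin{equation*}
\frac{\mo-(1-\delta)m_{\eps}(\cdot,0)}{\delta}\ ,\qquad
\frac{\mf-(1-\delta)m_{\eps}(\cdot,T)}{\delta}\ ,
\end{equation*}
which tend to $\mo,\mf$ in $C^{1}$. Its current
$j^{\circ}=-\nabla\Delta^{-1}\partial_{t}m^{\circ}$ is bounded. With
$f=m_{\eps}+m^{\circ}$ define
\begin{equation*}
z^{\flat}=\Big(f,\ j_{\eps}+j^{\circ},\ \sqrt r f,\
-\sqrt r\,Df-\frac{1-2\delta}{\delta}\,G\Big).
\end{equation*}
Then $(1-2\delta)z_{\eps}+\delta z^{\flat}$ is a regular flow with end
states exactly $\mo,\mf$. Both fluids of $z^{\flat}$ have densities
which are fixed multiples of $f$. Using
$|j_{\eps}|^{2}/m_{\eps}\leq L(z_{\eps})$, we get
$\int L(z^{\flat})\leq C(I_{\eps}+\eps^{2}/\delta^{2})$. By
subadditivity the action of the regular flow is at most
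\begin{equation*}
\A(z)+C\,(\eps+\delta I_{\eps}+\eps^{2}/\delta)=\A(z)+o(1)\ .
\end{equation*}
Together with Lemma~\ref{grating}, this proves Theorem~\ref{main}.

%%%%% -----------------------------------------------------------------
{\it From Monge to Schr\"odinger:}
Put $v=j/m$, $v_{\pm}=j_{\pm}/m_{\pm}$, $u=\ln(a/m)$ and $g=-k/a$. On a
smooth flow $g=\nabla(\ln a+V)+F$. From (\ref{split}),
\begin{equation}\label{anova}
L=m|v|^{2}+\frac{m_{-}m_{+}}{m}\,|v_{-}-v_{+}|^{2}
\end{equation}
and $a(v+g)=(r-1)\,m_{-}m_{+}(v_{-}-v_{+})/m$. Therefore
\begin{equation}\label{kappa}
\begin{gathered}
L=m\Big[\,|v|^{2}+\frac{|v+g|^{2}}{\kappa(u)}\Big]\ ,\\
\kappa(u)=(e^{M-u}-1)(1-e^{-u})\leq s^{2}\ .
\end{gathered}
\end{equation}
On large scales the particle thus feels a potential $u$ and an
additional drift $v+g$, which can be arbitrary but has a quadratic
price. The bound on $\kappa$ is reached at $a=2rm/(r+1)$. With that
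choice, which we call \emph{balanced}, $L$ equals
\begin{equation}\label{ell}
\ell(m,j)=\frac{|j|^{2}}{m}+\frac{|j+Dm|^{2}}{s^{2}\,m}\ .
\end{equation}

We recall two classical problems. The minimum of
$\int_{\Omega}|j|^{2}/m$ under the continuity equation alone is
$W_{2}^{2}/T$~\cite{BB00}. For smooth positive data on the torus the
minimizer $(m_{*},m_{*}\nabla\psi_{*})$ is unique and smooth, with
$m_{*}>0$ and
$\partial_{t}\psi_{*}+\frac12|\nabla\psi_{*}|^{2}=0$~\cite{CE99,Vil03}.
The functions $m_{*}$ and $T\psi_{*}$ depend only on $x$ and $t/T$. Up
to a function of time, the protocol of~\cite{AMM11} is
$U_{*}=-\psi_{*}-\ln m_{*}-V$.

Schr\"odinger's problem asks for the least relative entropy $K$ of a
path measure with end states $\mo,\mf$, with respect to the uncontrolled
process started from $\mo$. For our data the optimal process has an
additional drift $\nabla\varphi_{*}$, where $\varphi_{*}$ is a smooth
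solution of the viscous Burgers equation~\cite{Beu60,Leo14}
\begin{equation}\label{visc}
\partial_{t}\varphi_{*}+\tfrac12|\nabla\varphi_{*}|^{2}
+\Lf\varphi_{*}=0\ .
\end{equation}
In terms of its density $m$,
\begin{equation*}
4K=\int_{\Omega}m|\nabla\varphi_{*}|^{2}
=2\!\int[\varphi_{*}(\cdot,T)\mf-\varphi_{*}(\cdot,0)\mo]\ .
\end{equation*}
The two problems are usually connected by sending the noise to
zero~\cite{Mik04,Leo14}. Here the noise is fixed, and both describe the
physical dissipation.

\begin{theorem}\label{limits}
Under the assumptions of Theorem~\ref{main}, $\Sigma_{M}=W_{2}^{2}/T$ if
and only if $\max_{x}U_{*}-\min_{x}U_{*}\leq M$ at all times. Moreover,
with all other data fixed,
\begin{align}
\Sigma_{M}&=\coth^{2}\!\Big(\frac M2\Big)\frac{W_{2}^{2}}{T}+O(1)
&&(T\to0)\ ,\label{fast}\\
\Sigma_{M}&=\frac{16K}{M^{2}}+O(M^{-1})&&(M\to0)\ .\label{shallow}
\end{align}
\end{theorem}

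If $U_{*}$ satisfies the stated condition, then
$a=m_{*}\exp(U_{*}-\min_{x}U_{*})$ gives a flow of action
$W_{2}^{2}/T$. Conversely, let a flow have this action. By (\ref{anova})
and uniqueness, $m=m_{*}$ and $j_{\pm}=m_{\pm}\nabla\psi_{*}$. Then
$-Da=a\nabla\psi_{*}$, so $a/m$ is $e^{U_{*}}$ times a function of time.
The condition follows from $1\leq a/m\leq r$.

The upper bounds in (\ref{fast}) and (\ref{shallow}) follow by inserting
the two classical minimizers into (\ref{ell}). The first gives
$(1+s^{-2})W_{2}^{2}/T+O(1)$ and the second $4K/s^{2}+O(1)$.

For the lower bounds let $q=\tanh(M/2)=(r-1)/(r+1)$. Given a smooth
$\varphi$, set
\begin{gather*}
P=\max_{\Omega}\big[\partial_{t}\varphi+\tfrac12|\nabla\varphi|^{2}
+\Lf\varphi+q|\Lf\varphi|\big]\ ,\\
\psi=\frac{\varphi-Pt}{q^{2}}\ ,\qquad
\Lambda=-\frac{2\nabla\varphi}{(r+1)q^{2}}\ .
\end{gather*}
Since $2R_{\pm}/(r+1)=1\pm q$, this pair satisfies (\ref{HJ}). Hence
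\begin{equation*}
q^{2}\Sigma_{M}\geq
2\int[\varphi(\cdot,T)\mf-\varphi(\cdot,0)\mo]-2TP\ .
\end{equation*}
For $\varphi=\psi_{*}$ the right side is $W_{2}^{2}/T-O(1)$. For
$\varphi=\varphi_{*}$ it is $4K-O(q)$, by (\ref{visc}). This proves
Theorem~\ref{limits}.

A finite depth thus sets no minimal duration, although $U_{*}$ diverges
as $T\to0$. At a depth of only two thermal units, fast transport costs
$\coth^{2}1\approx1.72$ times the ideal amount.

%%%%% -----------------------------------------------------------------
{\it Optimal efficiency of Brownian motors:}
We now switch on the load $F$. We also allow finitely many chemical
states $y$, as in models of molecular motors~\cite{JAP97}. In state $y$
the particle obeys (\ref{sde}) with a potential $U_{y}(x,t)$ of depth
$M$. The transition rates may depend on position and time. Consider a
$T$-periodic regime, possibly stationary, with smooth positive densities
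$m_{y}$ and currents $j_{y}=-Dm_{y}-m_{y}\nabla U_{y}$. Transitions do
not displace the particle, so
$\sum_{y}(\partial_{t}m_{y}+\nabla\cdot j_{y})=0$. The mean velocity and
the rate of entropy production by the motion are
\begin{equation*}
\bar v=\frac1T\sum_{y}\int_{\Omega}j_{y}\ ,\qquad
\sigma=\frac1T\sum_{y}\int_{\Omega}\frac{|j_{y}|^{2}}{m_{y}}\ .
\end{equation*}
The power delivered is $F\cdot\bar v$. With a single state the power
consumed is $T^{-1}\int_{\Omega}m\,\partial_{t}U=F\cdot\bar v+\sigma$.
With reactions obeying local detailed balance, their nonnegative entropy
production is added to this~\cite{JAP97,Sei12}. When $F\cdot\bar v>0$,
the efficiency $\eta$ is the ratio of the two powers.

\begin{theorem}\label{motor}
Every such motor satisfies $\sigma\geq F\cdot\bar v/\sinh^{2}(M/4)$, and
consequently
\begin{equation}\label{eff}
\eta\leq\tanh^{2}(M/4)\ .
\end{equation}
For every smooth $V$ on $\Tor$ and every $F\neq0$, periodic protocols of
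depth $M$ with a single state come arbitrarily close to equality.
\end{theorem}

Since $1+s^{2}=c^{2}$, (\ref{kappa}) implies
\begin{equation}\label{cone}
L\geq m\,\frac{c^{2}|v|^{2}+2v\cdot g+|g|^{2}}{s^{2}}
\geq\frac{2}{s^{2}}\big(c\,|j||g|+j\cdot g\big).
\end{equation}
Form $z_{y}=(m_{y},j_{y},e^{U_{y}}m_{y},e^{U_{y}}j_{y})$, sum over $y$
and average over a period. The result $\bar z$ has
$\nabla\cdot\bar\jmath=0$ and $\bar g=\nabla(\ln\bar a+V)+F$. By
convexity and (\ref{cone}),
\begin{equation*}
\sigma\geq\int_{\Tor}L(\bar z)
\geq\frac{2(c+1)}{s^{2}}\int_{\Tor}\bar\jmath\cdot\bar g
=\frac{2\,F\cdot\bar v}{c-1}\ .
\end{equation*}
The gradient part of $\bar g$ has dropped out, and the landscape with
it. As $c-1=2\sinh^{2}(M/4)$, the bound is proved.

For sharpness, let $m$ be the stationary density of (\ref{sde}) with
$U=0$. It is smooth and positive. Its current $-Dm$ is divergence free,
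and is not identically zero because $F\neq0$. Take the time-independent
balanced flow with
\begin{equation}\label{best}
j=Dm/c\ .
\end{equation}
Then $g=cv$, and every inequality above is an equality. Also
$F\cdot\bar v=c\int|j|^{2}/m>0$. Lemma~\ref{grating} turns this flow
into periodic protocols, which proves Theorem~\ref{motor}.

By (\ref{best}), an optimal motor reverses the current which the load
alone would produce, and slows it by the factor $\cosh(M/2)$. For a
ratchet potential of height $A$ which is flashed on and off, we may take
half of that potential as $V$. Then $M=A/2$ and
$\eta\leq\tanh^{2}(A/8)$, for any shape and any switching rates. The
function $\tanh^{2}(M/4)=[(\sqrt r-1)/(\sqrt r+1)]^{2}$ is also known in
circuit theory, where it limits a modulator built from a switch of
on/off ratio $r$~\cite{Kaw65}.

%%%%% -----------------------------------------------------------------
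{\it Optimal writing of a stable bit:}
The bound (\ref{W2}) does not depend on the barrier which protects a
memory, since the controller removes that barrier. At finite depth a
high barrier has to be crossed.

Let $d=1$, $F=0$ and $V=BV_{0}$. We assume that $V_{0}$ has exactly four
critical points on the circle, all nondegenerate: two minima of value
$0$, and two maxima, the lower of which has value $1$. Fix
$\nu\in(0,1)$. Fix also a smooth $0\leq\zeta\leq1$ which equals one near
one component of $\{V_{0}\leq\nu\}$, and zero near the other. The two
locally equilibrated memory states are the probability densities
$\pi_{1}\propto\zeta e^{-V}$ and $\pi_{2}\propto(1-\zeta)e^{-V}$. Write
$m^{p}=p\pi_{1}+(1-p)\pi_{2}$.

\begin{theorem}\label{bit}
Let $\mo=m^{p_{\mathrm o}}$ and $\mf=m^{p_{\mathrm f}}$, with fixed
$p_{\mathrm o},p_{\mathrm f}\in(0,1)$ and
$\Delta p=|p_{\mathrm f}-p_{\mathrm o}|>0$. If $T=e^{\nu B}$ and $M$ is
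fixed, then
\begin{equation}\label{bitcost}
\lim_{B\to\infty}\frac{\Sigma_{M}}{B}
=\frac{4\cosh(M/2)}{\sinh^{2}(M/2)}\,(1-\nu)\,\Delta p\ .
\end{equation}
\end{theorem}

The Kramers lifetime of the memory is $T_{K}=e^{B+o(B)}$, so
(\ref{bitcost}) says that
\begin{equation*}
\Sigma_{M}\sim\frac{4c}{s^{2}}\,\Delta p\,\ln\frac{T_{K}}{T}\ .
\end{equation*}
This diverges, whereas $W_{2}^{2}/T$ vanishes and the Landauer term
stays bounded. A logarithmic tradeoff of this kind was found by
Gopalkrishnan for a two-state model with a postulated relative-entropy
cost~\cite{Gop16}. In (\ref{bitcost}) the cost is heat. Since
$4c/s^{2}=\coth^{2}(M/4)-\tanh^{2}(M/4)$, it is the loss incurred by
lifting the particle with an optimal motor, and lowering it with the
same efficiency.

In the proof $\gamma>0$ is small and fixed, and constants $C$ may depend
on $\gamma$ but not on $B$. For $p$ between $p_{\mathrm o}$ and
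$p_{\mathrm f}$ we have $m^{p}\geq e^{-V}/C$ and
$\pi_{i}\leq CBe^{-V}$.

For the lower bound it suffices to consider protocols with
$\Sigma[U]\leq B^{2}$. Let $(\bar m,J,\bar a,\bar k)=\int_{0}^{T}z\,dt$
and $\mu=\ln\bar a+V$. By convexity, (\ref{anova}) and (\ref{cone}),
\begin{equation}\label{two}
\Sigma[U]\geq\!\int\frac{J^{2}}{\bar m}\ ,\quad
\Sigma[U]\geq\frac{2}{s^{2}}\!\int\big(c|J||\mu'|+J\mu'\big).
\end{equation}
Let $J_{1},J_{2}$ be the minima of $|J|$ on the two arcs which form
$\{V_{0}\geq\gamma\}$. Because $J'=\mo-\mf$, the function $J$ varies by
$o(1)$ on each arc, and changes by $\pm\Delta p+o(1)$ between them. Thus
$J_{1}+J_{2}\geq\Delta p-o(1)$.

Consider an arc with $J_{i}\geq\gamma$, on which $J$ has constant sign.
Since $\int\bar a\leq rT$, it contains near each end a point where
$V_{0}\leq2\gamma$ and $\bar a\leq CT$. There
$\mu\leq(\nu+2\gamma)B+C$. By the first inequality in (\ref{two}), it
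also contains a point where $V_{0}\geq1-\gamma$ and
$\bar a\geq\bar m\geq1/(CB^{2})$. So along the arc $\mu$ rises and then
falls, each time by at least $(1-\nu-3\gamma)B-o(B)$. The last integrand
in (\ref{two}) is nonnegative. It weights one of these two changes by at
least $(c+1)J_{i}$, and the other by at least $(c-1)J_{i}$. Summing over
such arcs gives
\begin{equation*}
\liminf_{B\to\infty}\frac{\Sigma_{M}}{B}
\geq\frac{4c}{s^{2}}\,(\Delta p-2\gamma)(1-\nu-3\gamma)\ .
\end{equation*}

For the upper bound, Theorem~\ref{main} lets us use any balanced flow.
Let $\Gamma$ be the arc of $\{V_{0}\geq\nu-\gamma\}$ around a maximum of
value $1$. Let $J$ now be the primitive of $\mo-\mf$ which vanishes at
the other maximum. On $\Gamma$ it converges uniformly to a constant
$\pm\Delta p$. On the other arc $|J|\leq CBe^{-V}$, by monotonicity of
$V$ on each side of the maximum. Hence
$J^{2}/m^{p}\leq CB^{2}e^{(\nu-\gamma)B}$ off $\Gamma$. Also $Dm^{p}$ is
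supported in a fixed compact subset of $\{V_{0}>\nu\}$, where it is at
most $CBe^{-V}$. Consequently
\begin{equation}\label{free}
T\int\frac{|Dm^{p}|^{2}}{m^{p}}
+\frac1T\int_{\Gamma^{c}}\frac{J^{2}}{m^{p}}\to0\ .
\end{equation}
Fix a smooth $h>0$ with $h=c\,\Delta p\,(V_{0}'^{\,2}+\gamma^{2})^{-1/2}$
on $\Gamma$ and $\int_{\Gamma^{c}}h\leq\gamma$. Put $T'=T-2$ and
$\eps=\int h/(BT')$. For $1\leq t\leq T-1$ let $p(t)$ go linearly from
$p_{\mathrm o}$ to $p_{\mathrm f}$, and take
\begin{equation*}
m=(1-\eps)\,m^{p(t)}+\frac{h}{BT'}\ ,\qquad
j=\frac{(1-\eps)J}{T'}\ .
\end{equation*}
We use subadditivity pointwise, assigning the current to the first term
of $m$ off $\Gamma$ and to the second on $\Gamma$. By (\ref{free}) the
first term contributes $o(1)$ to the action. The second contributes
\begin{equation*}
\frac{B}{s^{2}}\Big[\int_{\Gamma}\Big(\frac{c^{2}J^{2}}{h}
+2JV_{0}'\Big)+\int hV_{0}'^{\,2}\Big]+o(B)\ .
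\end{equation*}
Now $\int_{\Gamma}V_{0}'=0$ and
$\int_{\Gamma}|V_{0}'|=2(1-\nu+\gamma)$. The limit of the bracket is
thus at most $4c\,\Delta p\,(1-\nu)+O(\gamma)$.

During the first unit of time we hold $(1-\eps)\mo$ fixed, at cost
$o(1)$, and add $\eps$ times the linear interpolation from $\mo$ to
$h/\!\int h$. This interpolation has bounded current, density at least
$[(1-t)e^{-CB}+t]/C$, and $\int|Dm|^{2}/m=O(B^{2})$. Its action is
$O(B^{2})$, and $\eps B^{2}\to0$. The last unit of time is treated in
the same way. Letting $\gamma\to0$ in the two bounds proves
Theorem~\ref{bit}.

%%%%% -----------------------------------------------------------------
In summary, the link between optimal protocols and optimal transport
survives a bound on the control energy. For overdamped dynamics on a
torus the least dissipation at finite depth is the value of the convex
problem (\ref{primal}), and any solution of the inequalities (\ref{HJ})
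certifies a lower bound. The depth interpolates between the problems of
Monge and Schr\"odinger. It alone fixes the best efficiency of a motor,
and it sets the price of writing a bit faster than the bit decays. How
closely these limits can be approached at a given spatial resolution, or
in the presence of inertia, remains to be determined.

\end{document}
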